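# On the Accuracy of Nonlinear Scalar Dynamics from Sampled Video: Near-Coincidences, Noise, and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating a physical law from video means fitting an ODE to frames whose dependence on the state is unknown. In continuous time, three distinct velocities per state identify a semilinear second-order law up to an affine change of coordinate. How accurately finitely many frames determine the law has remained open. We find this accuracy, up to constants, for monotone clips with typical initial conditions. With $M\ge3$ noiseless clips of $n$ frames and an unknown $C^s$ rendering, the optimal parametric error is $n^{-s-1}(\log n)^{1-r}$, where $r=\min\{s,M-1\}$. For three clips and a $C^2$ rendering it is $1/(n^3\log n)$. Every parameter within a small multiple of this distance produces exactly the same frames under another rendering, and an estimator built on nearly coincident frames attains the bound. Gaussian noise of size $\sigma$ adds a cube-root regime and then the rate $\sigma/\sqrt n$. We also obtain the sharp pointwise rate for nonparametric laws.

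## 1 Introduction

A video shows a physical state only through an unknown map from states to pixels. W. Wang et al. (2026) studied this problem for the laws

$$z''+a(z)z'+b(z)=0. \tag{1}$$

Suppose each state of an interval is crossed at three distinct velocities. They proved that any nonconstant $C^2$ coordinate obeying a law of the same form is then affine in $z$. This extends a theorem of Y. Wang et al. (2026) for linear equations.

The argument compares clips at exactly the same state, but sampled clips almost never share a state. The stability theorem of W. Wang et al. pays for this level mismatch, which is of order $1/n$ with $n$ frames per clip. Their finite-difference analysis assumes four derivatives and adds $n^{-2}+\sigma n^2$ for perturbations of size $\sigma$. They note that these bounds give no statistical rate from pixels to parameters. The finite-sample bound for linear equations (Y. Wang et al., 2026, Theorem 4.8) has a bias of order $n^{-2}$ and keeps the encoder error as a separate term. Neither bound comes with a converse. We therefore ask: *how accurately can any method recover a law from sampled frames when the rendering is unknown?*

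**Contributions.** ① We prove a lower bound for all estimators, by constructing a smooth state map that carries the sampled states of one law onto those of another. ② We match this bound at every noise level, including its logarithmic factors, for analytic parametric families and for nonparametric laws. ③ We show that a small set of initial conditions must be excluded: over all initial conditions, the sharp noiseless parametric rate is only $n^{-s}$.

The closest statistical precedent is the work of Gao and Han (2020) on treatment effects. They discard poorly matched observations and also find three noise regimes. Appendix A compares the results and credits the other tools we use.

## 2 Problem Setup and Estimation Targets

Fix integers $M\ge3$, $s\ge2$ and $D\ge1$, and constants $B,\Lambda>1$. Fix a nondegenerate compact interval $I_0\subset(0,1)$ with midpoint $t_*$.

**Declared dynamics.** The law (1) belongs to a known family of one of two kinds.

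- **(P)** The coefficients $a_\theta(u),b_\theta(u)$ are jointly real analytic on a neighborhood of $\mathbb R\times\Theta$, where $\Theta$ is a compact subset of a Euclidean space. This covers the linear, pendulum, Van der Pol and Duffing families.
- **(N)** The coefficients are arbitrary functions with $C^q(\mathbb R)$ norms at most $B$, for a fixed integer $q\ge s-1$.

**Motions and coverage.** A *passage* is a solution $z:[0,1]\to[-B,B]$ with $1/B\le|z'|\le B$. A *motion* $P$ consists of a law and passages $z_1,\dots,z_M$ of that law, such that at each $u\in U:=z_1(I_0)$:

1. every clip crosses $u$ at a time in $[1/B,1-1/B]$;
2. the velocities of clips $1,2,3$ differ pairwise by at least $1/B$.

This is a quantitative form of three-slope coverage.

**Observations.** A *rendering* is a $C^s$ map $G:[-B,B]\to\mathbb R^D$ with

$$|G^{(i)}|\le\Lambda\quad(1\le i\le s),\qquad |G(u)-G(u')|\ge|u-u'|/\Lambda .$$

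With $\Delta=1/n$, we observe the frames

$$x_{m,k}=G(z_m(k\Delta))+\sigma g_{m,k},\qquad 1\le m\le M,\quad 0\le k\le n .$$

The $g_{m,k}$ are independent standard Gaussian vectors. The noise level $\sigma\in[0,1]$ is known and may depend on $n$. The motion and the rendering are unknown.

**Estimation target.** We estimate the affine invariant

$$\mathcal J_P(t)=\Big(a(z_1(t)),\ \frac{b(z_1(t))}{z_1'(t)}\Big).$$

The loss $\mathcal L(P,Q)$ is $\sup_{I_0}|\mathcal J_P-\mathcal J_Q|$ in case (P), and $|\mathcal J_P(t_*)-\mathcal J_Q(t_*)|$ in case (N).

In case (P) this loss controls the law up to an affine map. The two components of $\mathcal J_P$ sum to $-(\log|z_1'|)'$. Hence $\mathcal L(P,\tilde P)\le e$ gives $\tilde z_1=\lambda z_1+\tau+O(e)$ in $C^1(I_0)$, with $\lambda=\tilde z_1'(t_*)/z_1'(t_*)$. On $U$ it follows that

$$\tilde a(\lambda u+\tau)=a(u)+O(e),\qquad \tilde b(\lambda u+\tau)=\lambda b(u)+O(e). \tag{2}$$

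These are the orbit equations of W. Wang et al., up to an error $O(e)$.

**The rate.** Put $r=\min\{s,M-1\}$. Let $\Phi$ be the distribution function of a product of $r$ independent uniform variables on $[0,1]$:

$$\Phi(y)=y\sum_{i=0}^{r-1}\frac{\log^i(1/y)}{i!}\quad(0<y\le1),\qquad\Phi(y)=1\quad(y\ge1).$$

For $n\ge2$, define $\varepsilon>0$ by

$$nw\,\Phi(n^s\varepsilon)=1+\frac{\sigma^2}{\varepsilon^2},\qquad w=\begin{cases}1&\text{in case (P)},\\ \varepsilon^{1/(q+2)}&\text{in case (N)}.\end{cases} \tag{3}$$

Monotonicity gives a unique solution. We show that the optimal loss has order $\varepsilon/w^2$.

**Table 1.** The rate in case (P). Here $\sigma_1=n^{-s-1}(\log n)^{1-r}$ and $\sigma_2=n^{1/2-s}$.

| Noise level | Order of $\varepsilon$ |
|---|---|
| $0\le\sigma\le\sigma_1$ | $n^{-s-1}(\log n)^{1-r}$ |
| $\sigma_1\le\sigma\le\sigma_2$ | $\big[\sigma^2n^{-s-1}(1+\log(\sigma_2/\sigma))^{1-r}\big]^{1/3}$ |
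| $\sigma_2\le\sigma\le1$ | $\sigma n^{-1/2}$ |

In case (N) the rate is $w^q$. It has order $\sigma_1^{q/(q+3)}$ when $\sigma=0$, and $n^{-q/(2q+5)}$ for fixed $\sigma>0$.

## 3 The Lower Bound: Laws That Sampled Video Cannot Separate

Fix a law and a first clip. Let $\Omega\subset\mathbb R^{2(M-1)}$ be a compact set of initial conditions for the other clips, of positive Lebesgue measure. To leave room for perturbations, assume that the resulting motions satisfy their bounds with a common $B'<B$. In case (N) this includes the bounds on $a$ and $b$. Fix a rendering $G$ that satisfies its bounds with some $\Lambda'<\Lambda$.

**Theorem 3.1 (Sampled aliases).** *For each $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, for all large $n$ and all $\sigma\in[0,1]$, the following laws are aliases:*

- *in case (P), every $\eta\in\Theta$ with $|\eta-\theta|\le c_\gamma\varepsilon$;*
- *in case (N), a law whose invariant $\mathcal J(t_*)$ differs from the true one by at least $c_\gamma w^q$.*

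*Being an alias means the following, for all initial conditions in $\Omega$ outside one set of measure at most $\gamma$. Started from the same initial conditions, the alias law gives a motion $\tilde P$. There is a diffeomorphism $f$ of $[-B,B]$, with $\|f-\mathrm{id}\|_{C^s}\le\gamma$, such that $\tilde G=G\circ f^{-1}$ is a rendering. The frame distributions under $(P,G)$ and $(\tilde P,\tilde G)$ are within $\gamma$ in total variation. If $\sigma\le\varepsilon$, they are equal, and*

$$f(z_m(k\Delta))=\tilde z_m(k\Delta)\qquad\text{for all }m,k. \tag{4}$$

A state map bounded in $C^s$ can move one sampled state while fixing all the others. The available displacement is about the product of the distances to the $s$ nearest sampled states. Typically this product has order $n^{-s}$, but it is smaller where frames from several clips nearly coincide. The left side of (3) counts the frames at which it falls below $\varepsilon$. The construction hides a displacement of order $\varepsilon$ at every other frame. Appendix B gives the proof.

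Equation (4) also concerns encoders. If an encoder recovers the true state, then composing it with $f$ gives a shared, non-collapsed encoder whose sampled outputs lie exactly on solutions of the wrong law. Revealing the physical initial position and velocity of every clip does not remove this ambiguity.

## 4 Beyond Level Mismatch: Attaining the Bound

### 4.1 Typical Initial Conditions

**Theorem 4.1 (Matching upper bound).** *For each $\gamma\in(0,1)$ there are $C_\gamma$, $n_0$ and estimators $\hat P$ with the following property for $n\ge n_0$ and $\sigma\in[0,1]$. For each law and first clip, exclude a suitable set of initial conditions of the other clips, of measure at most $\gamma$. Then every remaining motion $P$ and every rendering satisfy*

$$\Pr\{\mathcal L(P,\hat P)>C_\gamma\,\varepsilon/w^2\}\le\gamma .$$

A candidate motion predicts where frames nearly coincide. At each such place we predict one frame from its neighbors by polynomial interpolation. The estimator selects the candidate with the smallest averaged prediction errors. Appendix C gives the proof.

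**Corollary 4.2 (Sharp rate).** *Suppose the family admits a configuration as in Section 3. In case (P), suppose also that $\theta$ is interior to $\Theta$ and that one of its coordinates is a constant damping $a\equiv\delta$. Then, for every sequence of noise levels, the rate in Theorem 4.1 cannot be replaced by $o(\varepsilon/w^2)$.*

*Proof.* Take $\gamma<\min\{1,|\Omega|\}/3$. Theorem 3.1 gives an alias at loss at least $c_\gamma\varepsilon/w^2$; in case (P), perturb $\delta$. Some initial condition in $\Omega$ avoids the exceptional set of Theorem 3.1 and those of the two laws. A faster estimator would distinguish the two motions with both error probabilities at most $\gamma$. Their total variation distance would then be at least $1-2\gamma>\gamma$, a contradiction. ∎

**Example: cubic Duffing.** Consider $z''+\delta z'+\alpha z+\beta z^3=0$, with $\beta$ bounded away from zero. Comparing coefficients in (2) shows that $\delta$ and $\alpha$ are recovered within $O(\varepsilon)$, as is $\beta$ up to the scale factor $\lambda^2$. Take a $C^2$ rendering and no noise. Three clips then give the error $1/(n^3\log n)$, and no fixed number of further clips improves its order. With a $C^s$ rendering, each further clip gains one logarithm until $M=s+1$.

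### 4.2 Exceptional Initial Conditions

**Proposition 4.3 (The rate over all initial conditions).** *In case (P), there is an estimator whose loss is at most $C_\gamma(n^{-s}+\sigma n^{-1/2})$ with probability at least $1-\gamma$, for large $n$, every motion and every rendering. This order is optimal for the family $z''+\delta z'=0$, $|\delta|\le1$, with $I_0=[1/4,3/4]$ and $B\ge2M$.*

The lower bound uses commensurate speeds, for which sampled states never come unusually close. The proof is in Appendix D.

## 5 Discussion and Limitations

The accuracy available from sampled video is governed by the rarest coincidences between clips. For a $C^2$ rendering and typical initial conditions, the noiseless error $1/n$ suggested by level mismatch improves to $1/(n^3\log n)$, and no further. Once $\sigma\ge n^{1/2-s}$, the parametric error is $\sigma/\sqrt n$, so not knowing the rendering costs only a constant factor.

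**Limitations.** The lower bound concerns monotone clips. The upper bound applies to monotone segments of separate longer clips, but turning points may carry additional information. We do not track how the constants depend on the pixel dimension or the velocity separation. The estimator searches a finite net and uses $\sigma$ and the bounds of the model. We make no claim that gradient training of an encoder attains its accuracy.

## A Extended Related Work

**Estimating ODEs.** When the state is observed with noise, Gugushvili and Klaassen (2012) obtain root-$n$ parameter estimates, and Schötz and Siebel (2024) prove nonparametric lower bounds. Lindenbaum et al. (2020) propose a kernel method for unknown observation functions. Root-$n$ comparison of curves with an unknown common shape goes back at least to Härdle and Marron (1990). The last row of Table 1 is of that type.

**Matching observations.** Gao and Han (2020) estimate the difference of two regression functions. For shifted grids they interpolate between design points. For independent random designs they keep only the best-matched pairs and obtain three regimes, up to logarithms, when the smoothness is at most one. Their lower bounds hide the effect inside the baseline function. We borrow these ideas. In our problem the design points are unobserved, depend on the unknown law, and are determined by two initial values per clip. Our rates hold for every integer $s\ge2$ and are exact up to constants. The relevant quantity becomes a product of distances between several clips.

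**Other tools.** The function $\Phi$ is the volume that governs multiplicative Diophantine approximation (Gallagher, 1962). Sinai (1991) used moments to count lattice points near random curves. Lemma B.2 is an elementary instance of smooth extension from finite sets (Whitney, 1934). The ideal-theoretic step in Lemma C.1 follows Françoise and Yomdin (1997). Estimation over a net follows Le Cam (1973) and Birgé (1983). Identity (8) is the three-slope elimination of W. Wang et al., written in terms of time. We prove the forms we need.

## B Proofs for the Lower Bound

Positive constants $c,C$ depend only on the family and on $M,s,D,B,\Lambda,I_0$. In this appendix they may also depend on $B',\Lambda'$. A subscript $\gamma$ marks further dependence on $\gamma$. Throughout, put

$$\zeta=n^s\varepsilon,\qquad N_0=nw\Phi(\zeta)=1+\sigma^2/\varepsilon^2,\qquad u_*=z_1(t_*).$$

**Lemma B.1 (Properties of the rate).** *We have $\Phi(Ly)\le L\Phi(y)$ for $L\ge1$, and $\Phi(\nu y)\le C\sqrt\nu\,\Phi(y)$ for $\nu,y\le1$. Uniformly in $\sigma$, we have $\varepsilon\to0$, and $nw\ge n^c$ for large $n$.*

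*Proof.* The ratio $\Phi(y)/y$ is nonincreasing, which gives the first bound. On $(0,1]$ we have $\Phi(y)\asymp y(1+\log(1/y))^{r-1}$. The second bound follows because $1+\log(1/\nu y)\le(1+\log(1/\nu))(1+\log(1/y))$.

At a fixed value of $\varepsilon$, the left side of (3) tends to infinity while the right side stays bounded. So the solution tends to zero. The last claim is trivial in case (P). In case (N), $1\le N_0\le Cnw\sqrt\zeta$, and $s\le q+1$ gives $\zeta\le(nw)^{q+2}/n$. Hence $(nw)^{q+4}\ge cn$. ∎

### B.1 Moving One Sampled State

Put $\Delta_0=\Delta/(2B)$. The sampled states of one clip are at least $2\Delta_0$ apart. For a frame with state $u$, let $d_1\le d_2\le\cdots$ be the distances from $u$ to the states of all other frames. Define

$$\pi=\prod_{i=1}^s\min\{d_i,\Delta_0\}.$$

**Lemma B.2.** *If $\pi>0$, there is a smooth $\psi$, supported in $(u-\Delta_0,u+\Delta_0)$, that equals $1$ at $u$, vanishes at all other sampled states, and has $\|\psi\|_{C^s}\le C/\pi$.*

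*Proof.* Let $d_*=\min\{\Delta_0,d_{s+1}\}$. Let $u_1,\dots,u_j$ be the other sampled states at distance less than $d_*$, so $j\le s$. Fix a smooth $\chi$ supported in $(-1,1)$ with $\chi(0)=1$, and set

$$\psi(y)=\chi\Big(\frac{y-u}{d_*}\Big)\prod_{i\le j}\frac{y-u_i}{u-u_i}.$$

Since $d_*\le1$, its derivatives of order at most $s$ are bounded by $Cd_*^{\,j-s}/\prod_{i\le j}d_i$. Finally, $d_*^{\,s-j}\prod_{i\le j}d_i=\prod_{i\le s}\min\{d_i,d_*\}=\pi$. ∎

**Lemma B.3 (Small products are rare).** *Let $V$ be an interval of length at least $\Delta$, and let $y>0$. The number of frames with state in $V$ and $\pi\le y\Delta^s$ has integral at most $Cn|V|\Phi(y)$ over $\Omega$.*

*Proof.* Let $\Omega_0$ be the bounded set of initial conditions of all passages. We integrate over the larger set $\Omega_0^{M-1}$. The flow has Jacobian $\exp(-\int a(z)\,dt)\asymp1$, and velocities are bounded. So, for each $k$, the state $z(k\Delta)$ has density at most $C$ under Lebesgue measure on $\Omega_0$.

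Let $Z_l$ be the set of sampled states of clip $l$, and put $\omega_l(u)=\min\{1,\operatorname{dist}(u,Z_l)/\Delta_0\}$. Consider a frame of clip $m$ with state $u$. At distance less than $\Delta_0$ there is no other frame of clip $m$, and at most one frame of each other clip. Thus $\pi/\Delta_0^s$ is the product of the $r$ smallest numbers $\omega_l(u)$ with $l\ne m$. It suffices to treat the event

$$\prod_{l\in L}\omega_l(u)\le(2B)^sy$$

for each set $L$ of $r$ clips other than $m$.

For $0<t\le1$ we have two bounds.

- For fixed $u$ and $l\ge2$, the initial conditions of clip $l$ with $\omega_l(u)\le t$ have measure at most $Ct$. This follows by summing the density bound over its frames.
- The set $\{u\in V:\omega_1(u)\le t\}$ has length at most $C|V|t$.

If a measure on $[0,1]$ gives each $[0,t]$ mass at most $Kt$, it integrates nonnegative nonincreasing functions to at most $K$ times their Lebesgue integral. We apply this to one factor at a time, and absorb $(2B)^s$ by Lemma B.1.

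Clip $1$ has at most $Cn|V|$ frames in $V$, and each contributes at most $C\Phi(y)$. For a frame of clip $m\ge2$, integrate first over the clips in $L\setminus\{1\}$, and then over clip $m$ using the density bound. Each of these $O(n)$ frames contributes at most $C|V|\Phi(y)$. ∎

### B.2 A Localized Change of Law

**Lemma B.4.** *In case (N), fix a smooth $\chi$ supported in $(-1,1)$ with $\chi''(0)=1$. For $0<\nu\le1$ put*

$$p(u)=\nu^2\varepsilon\,\chi((u-u_*)/w),\qquad\tilde a=a+p'',\qquad\tilde b=b .$$

*Then $\|p''\|_{C^q}\le C\nu^2$. For large $n$, each clip $z$ and the perturbed solution $\tilde z$ with the same initial condition satisfy*

$$|\tilde z(t)-z(t)|\le C\big(|p(z(t))|+\nu^2\varepsilon w\big),\qquad 0\le t\le1 .$$

*Proof.* The norm bound follows from $\varepsilon=w^{q+2}$. Regard the velocities $v,\tilde v$ as functions of the state, so that $v'=-a-b/v$. Since $\|p''\|_\infty\to0$, the function $\tilde v$ exists on $z([0,1])$ and is uniformly close to $v$. Hence $1/(v\tilde v)$ and $g=b/(v\tilde v)$ are bounded in $C^1$.

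Since $|z(0)-u_*|\ge B^{-2}$, the function $p$ vanishes near $z(0)$. So $e=\tilde v-v+p'$ vanishes at $z(0)$, and it solves $e'=g(e-p')$. Therefore

$$e(u)=-\int_{z(0)}^u\exp\Big(\int_y^ug\Big)g(y)\,p'(y)\,dy .$$

Integration by parts gives $|e(u)|\le C(|p(u)|+\|p\|_{L^1})$.

The arrival times at $u$ differ by $\int_{z(0)}^u(p'-e)/(v\tilde v)$. Integrating the $p'$ term by parts bounds this by $C(|p(u)|+\|p\|_{L^1})$ as well. The claim follows because speeds are bounded and $\|p\|_{L^1}\le C\nu^2\varepsilon w$. ∎

### B.3 Proof of Theorem 3.1

Let $\nu>0$ be a small constant, chosen last.

*The alias law.* In case (P), take any $\eta$ with $|\eta-\theta|\le\nu^2\varepsilon$, and set $V=[-B,B]$. In case (N), take the law of Lemma B.4, and set $V=[u_*-w,u_*+w]$. In the latter case $\tilde a$ is uniformly Lipschitz, so for large $n$

$$\tilde a(\tilde z_1(t_*))-a(u_*)=\nu^2w^q+O(\nu^2\varepsilon)\ge\nu^2w^q/2 .$$

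In both cases the perturbed clips converge uniformly in $C^1$ to the original ones. Since $B'<B$, they form a motion when $\nu$ is small and $n$ is large.

*The state map.* Give each frame the budget $\varepsilon$ if its state lies in $V$, and $w\varepsilon$ otherwise. Its displacement $|\tilde z_m(k\Delta)-z_m(k\Delta)|$ is at most $C\nu^2$ times its budget. This follows from smooth dependence on $\theta$ in case (P), and from Lemma B.4 in case (N).

Call a frame *exposed* if $\pi$ is at most $\nu$ times its budget. With the functions of Lemma B.2, define

$$f=\mathrm{id}+\sum_{(m,k)\text{ not exposed}}\big(\tilde z_m(k\Delta)-z_m(k\Delta)\big)\psi_{m,k}. \tag{5}$$

Each point lies in at most $M$ supports, so $\|f-\mathrm{id}\|_{C^s}\le C\nu$. Also, $f$ is the identity near $\pm B$. For small $\nu$, it is therefore a diffeomorphism, and $G\circ f^{-1}$ is a rendering because $\Lambda'<\Lambda$.

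Equation (4) holds at every unexposed frame, so these frames have the same mean in the two models. The map $f$ fixes the state of an exposed frame. There the two means differ by at most $C\nu^2$ times the budget.

*Counting exposed frames.* Apply Lemma B.3 to $V$ and to $[-B,B]$, and use Markov's inequality. Outside a set of measure $\gamma$, the numbers of exposed frames inside and outside $V$ satisfy

$$N_{\rm in}\le Cnw\,\Phi(\nu\zeta)/\gamma,\qquad N_{\rm out}\le Cn\,\Phi(\nu w\zeta)/\gamma. \tag{6}$$

This exceptional set does not depend on $\eta$.

*Low noise.* If $\sigma\le\varepsilon$, then $N_0\le2$, so $\zeta\le\Phi(\zeta)\le2n^{-c}$. Since $w\ge1/n$, we get $\log(1/w\zeta)\le C\log(1/\zeta)$, and hence $\Phi(w\zeta)\le Cw\Phi(\zeta)$. By Lemma B.1, both counts in (6) are at most $C\sqrt\nu/\gamma$. For small $\nu$ they are zero, which proves (4).

*Higher noise.* If $\sigma>\varepsilon$, then $N_0\le2\sigma^2/\varepsilon^2$. The squared distance between the two mean vectors is at most

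$$C\nu^4\varepsilon^2(N_{\rm in}+w^2N_{\rm out})\le C\nu^4\varepsilon^2N_0/\gamma\le C\nu^4\sigma^2/\gamma .$$

Two Gaussians with covariance $\sigma^2I$ and means at distance $d$ are within $d/(2\sigma)$ in total variation. So the distance here is at most $C\nu^2/\sqrt\gamma$, which is at most $\gamma$ for small $\nu$. Take $c_\gamma=\nu^2/2$. ∎

## C Proofs for the Upper Bound

### C.1 Time-Matching Maps

Let $W=I_0$ in case (P), and $W=[t_*-w,t_*+w]$ in case (N). For large $n$ we have $W\subset I_0$. For a motion $P$, define $h_m^P=z_m^{-1}\circ z_1$ on $I_0$. Then $B^{-2}\le|(h_m^P)'|\le B^2$. Put

$$\rho(P,Q)=\max_m\sup_W|h_m^P-h_m^Q| .$$

**Lemma C.1.** *For motions $P,Q$, write $\rho=\rho(P,Q)$ and $E=h_m^P-h_m^Q$. With supremum norms on $W$,*

$$w\|E'\|+w^2\|E''\|\le C(\rho+\varepsilon),\qquad\mathcal L(P,Q)\le C(\rho+\varepsilon)/w^2. \tag{7}$$

*Moreover, a set of motions with pairwise distances greater than $3\varepsilon$ has at most $(Ci)^C$ members within distance $i\varepsilon$ of any motion, for $i\ge1$.*

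*Proof. Derivatives.* In case (N), $E$ is uniformly bounded in $C^{q+2}$. The first bound follows from the interpolation inequality $w^j\|E^{(j)}\|\le C(\|E\|+w^{q+2}\|E^{(q+2)}\|)$.

In case (P), the motions form a compact subset of $\Theta\times\mathbb R^{2M}$. The function $E$ is analytic in $(t,P,Q)$ near the compact set of admissible triples. The ring of analytic germs at any point is Noetherian, so the ideals generated by $E,\partial_tE,\dots,\partial_t^NE$ stabilize. Near that point, for some $N$,

$$\partial_t^{N+1}E=\sum_{j\le N}c_j\,\partial_t^jE$$

with analytic $c_j$. Differentiation gives such an identity for every larger $N$. By compactness, a single $N\ge2$ satisfies $\|E^{(N+1)}\|\le C_1\|E\|_{C^N}$ for all $P,Q$. The interpolation inequality $\|E\|_{C^N}\le\|E^{(N+1)}\|/(2C_1)+C\|E\|$ now gives $\|E\|_{C^N}\le C\|E\|$.

*Loss.* Write $\mathcal J=(A,K)$. Differentiate $z_m\circ h_m=z_1$ twice and use (1). This gives

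$$h_m''=h_m'(h_m'-1)\big(A+K(1+h_m')\big). \tag{8}$$

By coverage, the numbers $0,1,h_2',h_3'$ are uniformly separated. So (8), for $m=2,3$, expresses $(A,K)$ as a uniformly Lipschitz function of $(h_2',h_3',h_2'',h_3'')$. This proves the second bound.

*Packing.* The bound on $E'$ gives a grid of $O(1)$ points in $W$ such that $\rho\le\rho_{\rm grid}+(\rho+\varepsilon)/2$. Here $\rho_{\rm grid}$ is the same maximum taken over the grid. Thus $\rho>3\varepsilon$ implies $\rho_{\rm grid}>\varepsilon$. A volume comparison in the finite-dimensional space of grid values finishes the proof. ∎

### C.2 Most Motions Have Many Near-Coincidences

We use three constants $H$, $\kappa$ and $R\ge1$. Lemma C.3 fixes a large $H$ and a small $\kappa$, independently of $\gamma$ and $R$. Lemma C.2 then fixes $R$.

Divide $W$ into $H$ equal pieces, and call their middle thirds *cells*. A cell $I$ contains $n_I\asymp nw$ sampling times. For each $j\in\{2,\dots,M\}$, fix distinct clips $m_1=j,m_2,\dots,m_r$ in $\{2,\dots,M\}$. At a sampling time $k\Delta\in W$, define the phases

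$$\varphi_i(k)=n\,h_{m_i}(k\Delta)\bmod1\ \in[0,1),\qquad1\le i\le r .$$

Call $k$ a *$j$-cluster* if $\varphi(k)$ lies in

$$S=\Big\{\varphi:\ \varphi_1>0,\ \ \varphi_i\le\kappa\varphi_{i+1}\ (i<r),\ \ \varphi_r\le\kappa,\ \ \prod_i\varphi_i\le R\zeta\Big\}.$$

Substituting $\varphi_i=\kappa^{r-i+1}y_i$ with $y_1\le\dots\le y_r\le1$ shows that $|S|\ge\kappa^{r(r+1)/2}\Phi(R\zeta)/r!$. Monotonicity of $\Phi$ and Lemma B.1 then give

$$n_I|S|\ge cN_0\ge c\sigma^2/\varepsilon^2,\qquad n_I|S|\ge c\min\{nw,\sqrt R\}. \tag{9}$$

A motion is *good* if every cell $I$ contains at least $n_I|S|/2$ $j$-clusters, for every $j$.

**Lemma C.2.** *For sufficiently large $R$ and $n$, depending on $\gamma$, the following holds for every law and first clip. The initial conditions of the other clips that give a motion which is not good have measure at most $\gamma$.*

*Proof. Coordinates.* Describe each other clip by the time $T$ and velocity $\xi$ at which it crosses $u_*$. The map from $(T,\xi)$ to the initial condition has Jacobian of modulus $|\xi|\exp\int_0^Ta(z)\,dt\le C$. So it suffices to bound the measure in these coordinates.

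Let $v(u,\xi)$ solve $v'=-a-b/v$ with $v(u_*,\xi)=\xi$. Let $\mathcal C$ be the set of $\xi$ for which $v$ exists on $U$ and satisfies $1/B\le|v|\le B$ there. Solutions cannot cross, so $\mathcal C$ is a union of at most two intervals.

If $|\mathcal C|\le c\gamma$ for a small enough $c$, there is nothing to prove. Otherwise, draw the pairs $(T_m,\xi_m)$ independently and uniformly from $[0,1]\times\mathcal C$. Define phases and clusters through

$$h_m(t)=T_m+\int_{u_*}^{z_1(t)}\frac{du}{v(u,\xi_m)} .$$

This agrees with the earlier definition whenever the clips form a motion.

*Pair correlations.* We have $\partial_\xi v=\exp\int_{u_*}^ub/v^2\asymp1$ and $|\partial_\xi^2v|\le C$. For $k\ne l$, the function $g(\xi)=n(h_m(k\Delta)-h_m(l\Delta))$ therefore satisfies

$$|g'|\asymp|k-l|,\qquad|g''|\le C|k-l| .$$

On each interval of $\mathcal C$, the map $g$ is monotone. It sends Lebesgue measure to a density $p$ on $\mathbb R$ whose total variation, including the jumps at the ends, is at most $C/|k-l|$. For every $y$,

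$$\sum_{i\in\mathbb Z}p(y+i)\le\int p+\operatorname{TV}(p).$$

So $g(\xi_m)\bmod1$ has density at most $1+C_\gamma/|k-l|$.

The variable $nT_m\bmod1$ is uniform and independent of $\xi_m$, and different clips are independent. Hence $\varphi(k)$ is uniform on $[0,1)^r$. After enlarging $C_\gamma$, the pair $(\varphi(k),\varphi(l))$ has density at most $1+C_\gamma/|k-l|$.

*Counting.* The number of $j$-clusters in $I$ has mean $n_I|S|$. Its variance is at most $n_I|S|+C_\gamma|S|^2n_I\log n_I$. By Chebyshev's inequality, it falls below half its mean with probability at most

$$\frac4{n_I|S|}+\frac{C_\gamma\log n_I}{n_I}.$$

By (9) and Lemma B.1, this is arbitrarily small for large $R$ and $n$. Sum over the $H(M-1)$ pairs $(I,j)$, and multiply by the total mass $|\mathcal C|^{M-1}\le C$. ∎

### C.3 Interpolation Contrasts

Let $Q$ be a good candidate motion, let $k$ be one of its $j$-clusters in a cell $I$, and put $t=k\Delta$. We select $s$ frames $X_i$ and nodes $t_i$.

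- For $i\le r$, let $X_i$ be frame $\lfloor nh^Q_{m_i}(t)\rfloor$ of clip $m_i$. Let $t_i$ be the preimage of its timestamp under $h^Q_{m_i}$.
- For $r<i\le s$, put $m_i=1$. Let $X_i$ be frame $k+i-r$ of clip $1$, and let $t_i$ be its timestamp.

Since $nw\to\infty$, for large $n$ all the nodes exist and lie in the piece containing $I$. Define

$$\ell_i=\prod_{l\ne i}\frac{t-t_l}{t_i-t_l},\qquad Y_k=\sum_{i=1}^s\ell_iX_i-x_{1,k}.$$

Let $\bar Y^Q_{I,j}$ be the average of $Y_k$ over the $j$-clusters in $I$.

**Lemma C.3.** *There are choices of $H,\kappa$ and a constant $c_0>0$ such that, for large $n$, under any true motion $P$ and any rendering,*

$$c_0\rho(P,Q)-CR\varepsilon\ \le\ \max_{I,j}\big|\mathbb E\bar Y^Q_{I,j}\big|\ \le\ C\big(\rho(P,Q)+R\varepsilon\big).$$

*Each $\bar Y^Q_{I,j}$ is Gaussian, with covariance at most $C\varepsilon^2$ times the identity.*

*Proof. Weights.* Put $d_i=|t_i-t|$. For $i\le r$, the ratio $d_i/(\varphi_i\Delta)$ lies in $[B^{-2},B^2]$. For $i>r$, we have $d_i=(i-r)\Delta$. If $\kappa\le B^{-4}/2$, it follows that $|t_i-t_l|\ge\max\{d_i,d_l\}/s$ for $i\ne l$.

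Every factor of $\ell_i$ therefore has modulus at most $s$. For $i\ge2$, the factor with $l=1$ has modulus at most $sd_1/d_i\le C\kappa$. Since the weights sum to one,

$$|\ell_1-1|+\sum_{i\ge2}|\ell_i|\le C\kappa .$$

*Means.* Write $\rho=\rho(P,Q)$. Using the true passages, put

$$y=G\circ z_1,\qquad F_m=G\circ z_m\circ h_m^Q-G\circ z_m\circ h_m^P .$$

Then $\mathbb EX_i=y(t_i)+F_{m_i}(t_i)$. The map $G\circ z_m$ is uniformly bi-Lipschitz and has bounded second derivative. With (7), this gives on $W$

$$|F_m|\asymp|h_m^Q-h_m^P|,\qquad|F_m'|\le C(\rho+\varepsilon)/w .$$

The $s$-th derivative of $y$ is bounded. So the Lagrange remainder satisfies

$$\Big|\sum_i\ell_iy(t_i)-y(t)\Big|\le C\prod_{i\le s}d_i\le C\Delta^s\prod_{i\le r}\varphi_i\le CR\varepsilon .$$

Hence $\mathbb EY_k=F_j(t_1)+O(\kappa\rho+R\varepsilon)$, which proves the upper bound.

For the lower bound, choose $j$ and $\bar t\in W$ at which $\rho$ is attained. Let $I$ be the cell of a piece containing $\bar t$. Then $|F_j(\bar t)|\ge c\rho$, and

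$$\mathbb E\bar Y^Q_{I,j}=F_j(\bar t)+O\big((\rho+\varepsilon)/H+\kappa\rho+R\varepsilon\big). \tag{10}$$

The constants here do not depend on $H$, $\kappa$ or $R$. Taking $H$ large and $\kappa$ small proves the lower bound.

*Variance.* Because $|(h_m^Q)'|\ge B^{-2}$, each frame enters $O(1)$ contrasts, with bounded weights. The average has at least $n_I|S|/2$ terms. By (9), its covariance is at most $C\sigma^2/(n_I|S|)\le C\varepsilon^2$ times the identity. ∎

### C.4 Proof of Theorem 4.1

Before seeing the data, choose a maximal set $\mathcal N$ of good motions with pairwise distances greater than $3\varepsilon$. It is finite by Lemma C.1, since $\rho\le1$. Let $\hat P$ minimize

$$\mathcal T(Q)=\max_{I,j}|\bar Y^Q_{I,j}|$$

over $\mathcal N$. By Lemma C.2, we may assume that the true motion $P$ is good. Then some $Q_0\in\mathcal N$ has $\rho(P,Q_0)\le3\varepsilon$.

For $L\ge1$, consider the event

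$$|\bar Y^Q_{I,j}-\mathbb E\bar Y^Q_{I,j}|\le L\varepsilon+\tfrac12c_0\rho(P,Q)\qquad\text{for all }Q\in\mathcal N\text{ and all }I,j .$$

Group the candidates by $(i-1)\varepsilon\le\rho(P,Q)<i\varepsilon$. By the packing bound and Gaussian tails, the event fails with probability at most

$$C\sum_{i\ge1}(Ci)^C\exp\!\big(-c(L+i-1)^2\big).$$

This is at most $\gamma$ for a suitable $L=L_\gamma$. On the event, Lemma C.3 gives

$$\tfrac12c_0\rho(P,\hat P)-(CR+L)\varepsilon\le\mathcal T(\hat P)\le\mathcal T(Q_0)\le C(R+L)\varepsilon .$$

So $\rho(P,\hat P)\le C_\gamma\varepsilon$, and (7) completes the proof. ∎

## D Proof of Proposition 4.3

*Upper bound.* Repeat Appendix C with $w=R=1$ and $\varepsilon=n^{-s}+\sigma n^{-1/2}$. In case (P), the proof of Lemma C.1 holds for every $\varepsilon>0$. Regard every motion as good, and use every sampling time $t$ in each cell. Form $Y_k$ from the $s$ consecutive frames of clip $j$ that start at $\lfloor nh_j^Q(t)\rfloor$.

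The nodes lie within $C\Delta$ of $t$ and are at least $c\Delta$ apart. So the weights are bounded, and they sum to one. This gives $\mathbb EY_k=\sum_i\ell_iF_j(t_i)+O(\Delta^s)$. The upper bound of Lemma C.3 follows, and (10) holds without its $\kappa$ term. The variance is at most $C\sigma^2/n\le C\varepsilon^2$. The argument of Section C.4 now applies with no exceptional set.

*Lower bound.* Take $\delta=0$, the rendering $G(u)=(u,0,\dots,0)$, and

$$z_m(t)=m\big(t-\tfrac12\big)+\frac{m\Delta}{2M}.$$

For large $n$ these clips form a motion, with room to spare in every bound. The sampled states of clip $m$ lie in $\frac\Delta2(\mathbb Z+m/M)$. Thus all sampled states are at least $\Delta/(2M)$ apart, and $\pi\ge c\Delta^s$ at every frame.

Changing the damping to a small $\delta$ moves each state by at most $C|\delta|$. If $|\delta|\le cn^{-s}$ with $c$ small, formula (5), summed over all frames, gives a rendering under which the two frame distributions are identical. If $|\delta|\le c\sigma n^{-1/2}$, keep $G$ unchanged. The mean vectors then differ by at most $C\sqrt n\,|\delta|$, so the total variation distance is at most $1/4$ for small $c$.

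Choose the larger of these two values of $\delta$. Under one of the two models, every estimator has loss at least $|\delta|/2\ge c(n^{-s}+\sigma n^{-1/2})/4$ with probability at least $3/8$. ∎
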